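# Near-Optimal Double Quantization in Every Norm for High-Dimensional Constrained Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double quantization compresses both the gradients that $n$ workers send to a master and the models that they receive. We determine how far each direction can be compressed when smoothness and stationarity are measured in an arbitrary norm on $\mathbb R^d$. The task is to find an $\epsilon$-stationary point of a constrained composite nonconvex problem with $L$-smooth components, initial gap $\Delta$ and bounded initial gradients, over point-to-point links. Let $K=L\Delta/\epsilon^2$ and $\sqrt n\lesssim K\le d$. Up to logarithmic factors, and in the worst case over convex constraint sets, two laws hold. (i) Gradients cost $d\sqrt n\,K$ bits in every norm. (ii) Models cost $dR_nK$ bits, where $R_n$ is the largest expected dual norm of a randomly signed sum of $n$ dual unit vectors. The lower bound in (ii) assumes a polynomially bounded uplink, and either that $\log d\gtrsim\log^2(nK)$ or that the norm splits into two halves, as all $\ell_p$ and Schatten norms do. The lower bounds hold for each norm individually, against randomized interactive protocols with arbitrary encodings and unlimited local computation. One algorithm, not computationally efficient in general, attains both bounds at once.

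## 1 Introduction

A parameter server carries two kinds of traffic: gradients on the uplink and models on the downlink. Yu, Wu and Huang [1] proposed quantizing both for the problem

$$\min_{x\in\Omega}P(x)=f(x)+h(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$

where the $f_i$ are smooth and possibly nonconvex, and $h$ and $\Omega\subseteq\mathbb R^d$ are convex. They also sparsify the gradients, but the model remains dense.

Their nonconvex analysis needs order $K=L\Delta/\epsilon^2$ epochs to reach stationarity $\epsilon$, and each epoch computes a full gradient. With one component per worker, this is at least order $ndK$ bits. Two questions arise. How many bits does each direction need? Can the model be compressed as much as the gradient?

The answers may depend on the geometry. Sign methods work in $\ell_\infty$, coordinate methods in $\ell_1$, and matrix methods in operator norms. One might hope that a well-chosen norm replaces $d$ by a smaller effective dimension. We show that for the class (1) no norm does so, and that the geometry enters through one sequence only:

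$$R_k=\max_{\|v_1\|_*,\dots,\|v_k\|_*\le1}\mathbf E\Big\|\sum_{i=1}^k\varepsilon_iv_i\Big\|_*.\tag{2}$$

Here the $\varepsilon_i$ are independent uniform signs. The ratio $R_k/\sqrt k$ is the equal-norm type 2 constant of the dual space on $k$ vectors.

Our contributions are as follows. We omit logarithmic factors and work under Assumptions 1 and 2 below.

(i) For every norm, one doubly quantized algorithm uses $d\sqrt nK$ uplink bits and $dR_nK$ downlink bits in $O(K)$ iterations (Theorem 1).

(ii) For every norm and $\sqrt n\lesssim K\le d$, some convex $\Omega$ forces $d\sqrt nK$ uplink bits, even if the downlink is free (Theorem 2).

(iii) In the same range, some convex $\Omega$ forces $dR_nK$ downlink bits from every protocol with polynomial uplink. This holds for every norm when $\log d\gtrsim\log^2(nK)$, and for every splitting norm without that condition (Theorem 3).

The main results are (ii) and (iii). Where they apply, the model costs more than the gradient by the type 2 constant $R_n/\sqrt n$, and there is no tradeoff between the two directions.

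## 2 Related Work

**Compression.** In Euclidean space, variance reduction needs $O(n+\sqrt nK)$ gradients [2], and MARINA [3] obtains the corresponding uplink cost by compression. EF21-Muon [4] compresses both directions in general norms, but its guarantee does not improve with $n$.

Our algorithm is assembled from known tools. These are nested gradient differences [5], rejection sampling with shared randomness [6], the Wills functional bound from universal coding [7, 8], and the $MM^*$ estimate [9].

**Lower bounds.** Tsitsiklis and Luo [10] and Korhonen and Alistarh [11] treat arbitrary protocols. Their bounds for quadratics amount to sending one accurate vector per machine. Bounds that grow with $K$ appear in [12, 13, 14] for Euclidean problems, but they restrict the compressors or the algorithm. Peng, Tang and Jia [15] prove the Euclidean oracle bound $\Omega(\sqrt nK)$ under individual smoothness.

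Our hard instance uses a gated chain, following Carmon et al. [16], and spreads a weak signal over many components, as in [15]. Its analysis draws on conditional information cost and Fisher information in distributed estimation [17, 18], asymmetric communication complexity [19], and the density-restoring partition of [20].

Our lower bounds differ from the cited ones in three respects: (i) they hold norm by norm; (ii) they multiply $d$ by $K$ without restricting encodings or local work; (iii) they determine the two directions separately.

**Notation.** $\|\cdot\|$ is the given norm, $\|\cdot\|_*$ its dual, and $|\cdot|$ the Euclidean norm. $Z$ is a standard Gaussian vector. For $u,v\in\mathbb R^j$ we write $[u,v]=\langle u,v\rangle/j$. Logarithms and information are in natural units. The letters $c,C$ denote positive absolute constants.

A point $x\in\Omega$ is *$\epsilon$-stationary* if

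$$\langle\nabla f(x),x'-x\rangle+h(x')-h(x)\ge-\epsilon\|x'-x\|\quad\text{for all }x'\in\Omega.\tag{3}$$

When $\Omega=\mathbb R^d$ and $h=0$, this says $\|\nabla f(x)\|_*\le\epsilon$.

## 3 Preliminary

### 3.1 Communication Model

Worker $i$ knows all of $f_i$. The norm, the numerical parameters, the closed convex set $\Omega$, the continuous convex function $h$, and a point $x^0\in\Omega$ are public.

In one *exchange*, the master chooses a worker, sends it a nonempty binary request, and receives a nonempty reply from a prefix-free code. A worker sees only its own exchanges. Computation, memory and shared randomness are unlimited. Data-independent delays are covered, since the master may ignore a reply until it is due.

A *$(U,D)$-protocol* uses at most $U$ reply bits and $D$ request bits in total, on all inputs. Whenever Assumptions 1 and 2 hold, its master outputs an $\epsilon$-stationary point with probability at least $2/3$.

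### 3.2 Geometry of Norms

The sequence $R_k$ is nondecreasing and subadditive. Khintchine's inequality, John's theorem and repetition of vectors give

$$\sqrt{k/2}\le R_k\le\min\{k,\sqrt{kd}\},\qquad R_{jk}\ge\sqrt{j/2}\,R_k.\tag{4}$$

To cover very large $n$, define for $x\ge1$

$$\mathcal R(x)=\max\{R_k:\ 1\le k\le n,\ k\le xR_k\}.$$

Thus $\mathcal R(x)\le R_n$, with equality if $x\ge\sqrt{2n}$.

We use five known results.

**(F1)** [9] After a linear change of coordinates, $\mathbf E\|Z\|=1$ and $\varpi:=\mathbf E\|Z\|_*\le Cd\log(2d)$. We work in these coordinates.

**(F2)** [7, 8] If $V$ is compact and convex and $\varphi_\sigma$ is the density of $\sigma Z$, then
$$\int\max_{v\in V}\varphi_\sigma(y-v)\,dy\le\exp\big(\mathbf E\max_{v\in V}\langle v,Z\rangle/\sigma\big).$$

**(F3)** [21] Every $N$-dimensional normed space contains $\lfloor N/2\rfloor$ vectors $\phi_j$ with $c\|g\|_\infty\le\|\sum_jg_j\phi_j\|\le|g|$ for all $g$.

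**(F4)** [22] Suppose $v_1,\dots,v_k$ lie in the unit ball of a normed space and $\mathbf E\|\sum_i\varepsilon_iv_i\|\ge\delta k$. Then there are $\vartheta\in(c\delta,1)$ and $s$ of these vectors such that $\|\sum_ja_jv_j\|\ge\vartheta\|a\|_1$ for all $a\in\mathbb R^s$, and $\vartheta\sqrt{s/k}\,\log^{2.1}(2/\vartheta)\ge c\delta$.

**(F5)** [23] Every $d$-dimensional normed space contains a subspace that is 2-isomorphic to $\ell_2^N$ or $\ell_\infty^N$, with $N\ge\exp(c\sqrt{\log d})$, once $d\ge C$.

We also use two standard inequalities. A Gaussian or Rademacher sum in any norm exceeds $x$ times its expected norm with probability at most $2e^{-cx^2}$. Next, suppose $W$ is uniform and, with probability $\alpha$, lies in a set determined by $Y$ of uniform measure at most $e^{-j}$. Then Fano's inequality gives

$$I(W;Y)\ge\alpha j-\log2.\tag{5}$$

## 4 Algorithm

**Assumption 1.** $\|\nabla f_i(x)-\nabla f_i(x')\|_*\le L\|x-x'\|$ for all $i$ and all $x,x'\in\Omega$.

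**Assumption 2.** $P(x^0)-\inf_\Omega P\le\Delta$, and $\|\nabla f_i(x^0)\|_*^2\le L\Delta$ for all $i$. Also $K=L\Delta/\epsilon^2\ge1$.

Set $\eta=\epsilon/(16L)$, $S=\lfloor64K\rfloor$, $\Lambda=\log(100ndK)$ and $A=C\Lambda^2$ for a large constant $C$. For $t\ge1$, let $l_t$ be the largest power of two dividing $t$, and let $l_0=S$. Let $k_t$ be the least positive $k<n$ with $k\ge Al_tR_k$, or $k_t=n$ if there is none.

**Model Parameter Quantization.** Fix a maximal $\eta$-separated subset of $\{x\in\Omega:\|x-x^0\|\le S\eta\}$ that contains $x^0$. It has at most $(2S+1)^d$ points. Let $\tilde x$ denote a nearest such point to $x$.

**Gradient Quantization.** To send $v$ with $\|v\|_*\le\rho$ at noise level $\sigma$, let $\bar\varphi(y)=\max_{\|v'\|_*\le\rho}\varphi_\sigma(y-v')$. Both sides draw the same fresh independent samples $Y_1,Y_2,\dots$ with density proportional to $\bar\varphi$. The worker accepts $Y_j$ with probability $\varphi_\sigma(Y_j-v)/\bar\varphi(Y_j)$ and sends the first accepted index.

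> **Algorithm 1.** Set $x_0=x^0$. For $t=0,\dots,S$:
>
> 1. **Master.** If $k_t<n$, sample $k_t$ workers independently and uniformly. Otherwise take every worker once. Send them $t$, $\tilde x_t$ and, if $t\ge1$, $\tilde x_{t-l_t}$.
> 2. **Worker $i$.** Quantize $\nabla f_i(\tilde x_t)-\nabla f_i(\tilde x_{t-l_t})$, or $\nabla f_i(x^0)$ if $t=0$. Use $\rho=l_t\epsilon$ and $\sigma_t=\epsilon\sqrt{k_t}/(A\varpi)$.
> 3. **Master.** Let $g_t$ be the mean of the decoded replies, plus $g_{t-l_t}$ if $t\ge1$.
> 4. Let $x_{t+1}$ minimize $\langle g_t,x\rangle+h(x)+\frac\epsilon2\|x-x_t\|$ over $x\in\Omega$ with $\|x-x_t\|\le\eta$.
> 5. If $\|x_{t+1}-x_t\|<\eta$, output $x_{t+1}$ and stop.

### 4.1 Theoretical Analysis

**Lemma 1.** *The decoded vector has exactly the law of $v+\sigma Z$. For $\delta\le1/10$, its index fits in $O(\rho/\sigma+\log\log(1/\delta))$ bits with probability at least $1-\delta$.*

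**Lemma 2.** *Under Assumptions 1 and 2, with probability at least $0.9$, every executed iteration satisfies $\|g_t-\nabla f(\tilde x_t)\|_*\le\epsilon/8$.*

**Theorem 1.** *For every norm, $\Omega$ and $h$, Algorithm 1 with fixed-length indices is a $(U,D)$-protocol with*

$$U=O(\Lambda^4d\sqrt nK),\qquad D=O\big(\Lambda^4dK\,\mathcal R(C\Lambda^2K)\big)=O(\Lambda^4dR_nK).$$

**Remarks.** The number of workers consulted depends on $R_k$. Quantization errors, however, are Gaussian, so they average at rate $k^{-1/2}$ in every norm. This is why the two directions behave differently. The algorithm is synchronous, and its encoders may take exponential time.

## 5 Lower Bounds

### 5.1 Main Results

Say that a norm *splits* if $\mathbb R^d$ is a direct sum of two subspaces, each of dimension at least $d/3$, whose projections have norm one. Absolute norms and unitarily invariant matrix norms split when $d\ge2$.

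The following hypothesis is common to both theorems, with $C$ a sufficiently large absolute constant.

**(H)** We have $n\ge4$ and $\lambda^C\le K\le d$, where $\lambda=\log(d+n+U)$. For every compact convex $\Omega\ni0$, there is a $(U,D)$-protocol for (1) with $h=0$ and $x^0=0$.

**Theorem 2 (gradients).** *For every norm, (H) implies*
$$U\ge\lambda^{-C}dK\min\{\sqrt n,K\}.$$

**Theorem 3 (models).** *Suppose that the norm splits, or that the norm is arbitrary and $\log d\ge C\log^2(nK)$. Then (H) implies*
$$D\ge\lambda^{-C}dK\,\mathcal R(\lambda^{-C}K).$$
*In particular, $D\ge\lambda^{-C}dR_nK$ when $K\ge\lambda^C\sqrt{2n}$.*

**Remarks.** For $\sqrt n\lesssim K\le d$ and polynomial $U$, standard type estimates give the following complexities, up to logarithms.

| Norm on models | Uplink | Downlink |
|---|---|---|
| $\ell_p$ or Schatten-$p$, $1\le p\le2$ | $d\sqrt nK$ | $d\sqrt nK$ |
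| $\ell_p$, $2\le p\le\infty$ | $d\sqrt nK$ | $d\sqrt nK\min\{n,d\}^{1/2-1/p}$ |
| Schatten-$p$ on square matrices, $2\le p\le\infty$ | $d\sqrt nK$ | $d\sqrt nK\min\{n,\sqrt d\}^{1/2-1/p}$ |

For larger $n$, the downlink bounds in Theorems 1 and 3 still agree after a polylogarithmic change in $K$.

Two features of Theorem 3 are necessary. It must depend on $U$, because with an unlimited uplink the workers can upload their functions. It must also allow constraints. For unconstrained problems in $\ell_1$ with $h=0$, greedy coordinate descent with a fixed step length needs only $O(nK\log d)$ downlink bits.

### 5.2 Storing Data in an Arbitrary Norm

Hypothesis (H) lets us assume that $\lambda$ exceeds any fixed constant. The hard instance needs two large reusable registers, $p$ and $q$, and many small permanent ones, collected in $\phi$.

Fix $1\le k\le n/4$, $N_0\le K/100$ and $\Gamma\ge1$. A *layout* consists of:

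- linear maps $p,q,\phi$ from $\mathbb R^d$ to $\mathbb R^m,\mathbb R^s,\mathbb R^{N_0}$;
- symmetric compact convex sets $\Omega_p,\Omega_q$, and vectors $e_1,\dots,e_{N_0}$;
- sets $S_1,\dots,S_\nu\subseteq\{1,\dots,s\}$.

They must satisfy four conditions.

**(L1)** $m\ge d/5$ and $s\ge\lambda^3$. Also $p(\Omega_p)=[-1,1]^m$, $q(\Omega_q)=[-1,1]^s$, and $\phi(e_j)$ is the $j$th basis vector.

**(L2)** The maps $q,\phi$ vanish on $\Omega_p$, the maps $p,q$ vanish on each $e_j$, and $\phi$ vanishes on $\Omega_q$. The $e_j$ and the points of $\Omega_p$ have norm $O(1)$. The points of $\Omega_q$ have norm at most $\lambda^{-4}$. For all $x$, $|\phi(x)|\le2\|x\|$.

**(L3)** $k/2\le\nu\le k$. Each $S_i$ has size $\kappa$, and each coordinate belongs to exactly $r$ of them. Thus $\nu\kappa=rs$.

**(L4)** For uniform sign vectors $u\in\{\pm1\}^m$, $\bar y\in\{\pm1\}^s$ and $b\in\{\pm1\}^{S_i}$, with $b$ extended by zeros,

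$$\mathbf E\|[u,p(\cdot)]\|_*\le\lambda^2,\qquad\mathbf E\|[\bar y,q(\cdot)]\|_*\le\lambda^9,\qquad\mathbf E\|[b,q(\cdot)]\|_*\le\lambda^9\Gamma\sqrt r/k.$$

Call such a sign vector *tame* if its functional has norm at most $\lambda$ times the corresponding bound.

**Lemma 3.** *(a) Every norm has a layout with $\nu=k$, $\kappa\ge d/5$ and $\Gamma=\sqrt k$. (b) Under either alternative of Theorem 3, if $R_k\ge\lambda^5\sqrt k$, there is a layout with $\kappa=1$ and $\Gamma=k/R_k$.*

### 5.3 The Hard Instance

The instance has $T$ stages. Let $\ell=\lceil\lambda^3\rceil$, take a layout with $N_0=T(\ell+1)$, and write $\phi=(z_t,a_t)_{t\le T}$ with $z_t\in\mathbb R^\ell$ and $a_t\in\mathbb R$. Set

$$\Omega=\Omega_p+\Omega_q+\Big\{\sum_jg_je_j:\ g\in([-1,1]^\ell\times[0,1])^T\Big\}.$$

For each stage, independently draw a uniform *pointer* $u_t\in\{\pm1\}^m$, a uniform *tag* $\tau_t\in\{\pm1\}^\ell$, and $y_t\sim N(0,I_s)$. Call $\bar y_t=\operatorname{sign}y_t$ the *word*.

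Given these, draw *votes* $b_{t,i}\in\{\pm1\}^{S_i}$. All their coordinates are independent, and coordinate $j$ has mean $\tanh(\delta y_{t,j})$, where $\delta=C_0/\sqrt r$ for a large constant $C_0$. Each vote is marginally uniform.

There are $\nu+3$ *parties*. Each receives one list per stage. A list has one true entry at a uniformly random position, and its other entries are independent and uniform.

| Party | Number of workers | List length | True entry |
|---|---|---|---|
| Voter $i\le\nu$ | $\lfloor n/(4k)\rfloor$ | $\lfloor e^{m/20}\rfloor$ | $(u_t,b_{t,i})$ |
| Decoder, who also receives $u_t$ | $\lfloor n/4\rfloor$ | $\lfloor e^{s/20}\rfloor$ | $(\bar y_t,\tau_t)$ |
| Each of two checkers | $\lfloor n/4\rfloor$ | $\lfloor e^{\ell/20}\rfloor$ | $\tau_t$ |

The pointer tells the voters which votes to cast. Their sum reveals the word, which selects the tag. The checkers certify the tag, so $p$ and $q$ can then be reused.

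Fix a smooth $\psi$ that is $0$ on $(-\infty,0.8]$, is $1$ on $[0.9,\infty)$, and has $\psi'>0$ in between. Fix a smooth $\chi$ that is $\pi/2$ on $(-\infty,1/3]$ and $0$ on $[2/3,\infty)$. For a large constant $M$, define

$$\Phi_t=-M^2[u_t,p]-\frac M{\sqrt r}\sum_{i=1}^\nu\sum_{(u,b)}\psi([u,p])[b,q]-\sum_{(\bar y,\tau)}\psi([\bar y,q])[\tau,z_t],$$

$$V_t=-1+\sum_{\text{both checkers}}\ \sum_\tau\psi([\tau,z_t]),\qquad G_t=\sin^2\chi(a_t)\prod_{t'<t}\cos^2\chi(a_{t'}),$$

$$F=\sum_{t=1}^TG_t\Phi_t+M^3\sum_{t=1}^T\Big(\frac{a_t^2}2-a_tV_t\Big).\tag{6}$$

The inner sums run over the corresponding stage-$t$ lists. Terms containing a pointer, word or vote that is not tame are omitted.

Each term belongs to the party whose data it uses. The first checker also takes the public terms $M^3(a_t^2/2+a_t)$. In a party with $n'$ workers, each worker holds $n/n'$ times the party's share. Unused workers hold zero. The workers' functions therefore average to $F$.

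**Lemma 4.** *With probability at least $0.99$, the following hold.*

*(a) Every worker's function is $\lambda^{21}\Gamma$-smooth on $\Omega$, and its gradient at $0$ has dual norm at most $\lambda^{21}\sqrt T$. Also $F(0)-\min_\Omega F\le\lambda T$.*

*(b) Every $\lambda^{-4}$-stationary point of $F$ on $\Omega$ has $[\tau_t,z_t]>0.8$ for all $t$.*

### 5.4 Information Analysis

A deterministic protocol is a binary tree of depth at most $U$, branching on reply bits. Let $\Pi$ be its final leaf. A node $\pi$ is reached exactly when each party $g$ has its data in a certain set $A_g(\pi)$.

Let $\theta$ consist of all $(u_t,y_t,\tau_t)$, all pointers in the voters' lists, and the positions of the voters' true entries. Given $\theta$, the parties' data are independent. Define

$$\xi_{t,i}(\pi)=\mathbf E[b_{t,i}\mid\theta,A_i(\pi)]-\mathbf E[b_{t,i}\mid\theta].$$

This measures what the transcript reveals about a true vote.

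**Lemma 5.** *Suppose that with probability at least $0.65$ the output lies in $\Omega$ and satisfies $[\tau_t,z_t]>0.8$. Then $\sum_i\mathbf E|\xi_{t,i}(\Pi)|^2\ge c_0\nu\kappa$ for an absolute constant $c_0\in(0,1)$.*

**Lemma 6.** *Let $D_i$ be the number of bits received by the workers of voter $i$. For every fixed $\beta\in(0,1/2)$ and all sufficiently large $\lambda$,*

$$\sum_{t,i}\mathbf E|\xi_{t,i}(\Pi)|^2\le2U,\qquad\sum_t\mathbf E|\xi_{t,i}(\Pi)|^2\le\kappa\Big(3\beta T+\frac{C\lambda\,\mathbf ED_i}m\Big).$$

Thus a stage costs about $\nu\kappa$ uplink bits and $\nu d$ downlink bits.

## 6 Conclusion

For high-dimensional constrained nonconvex problems, under the conditions of Theorems 2 and 3, the uplink cost does not depend on the norm, while the downlink cost is set by the type of its dual. Both statements hold up to logarithms when $K\gtrsim\sqrt n$.

We have not determined the uplink cost in every norm when $K\ll\sqrt n$. We also leave open the downlink cost of non-splitting norms in polynomial dimension, and a classification for unconstrained problems.

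# Supplementary Materials

## 7 Convergence Analysis for Algorithm 1

***Proof of Lemma 1.*** By (F1) and (F2), $W=\int\bar\varphi\le e^{\rho/\sigma}$. Each trial is accepted with probability $1/W$, and an accepted sample has density $\varphi_\sigma(\cdot-v)$. The index exceeds $\lceil W\log(1/\delta)\rceil$ with probability at most $\delta$. ∎

***Proof of Lemma 2.*** For $t\ge1$, the vectors in Step 2 have dual norm at most $L\eta(l_t+2)\le l_t\epsilon$. For $t=0$, they have dual norm at most $\sqrt K\epsilon\le l_0\epsilon$.

Condition on the past. If $k_t=n$, there is no sampling error. Otherwise symmetrization bounds its expected norm by $2l_t\epsilon R_{k_t}/k_t\le2\epsilon/A$. By bounded differences and (4), with probability at least $1-e^{-2\Lambda}$ the norm exceeds its mean by at most

$$Cl_t\epsilon\sqrt{\Lambda/k_t}\le C\sqrt{2\Lambda}\,\epsilon/A.$$

The mean quantization error has the law of $\epsilon Z/(A\varpi)$. Its dual norm is $O(\sqrt\Lambda\,\epsilon/A)$ with the same probability.

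The gradient differences telescope, so $g_t-\nabla f(\tilde x_t)$ is the sum of these errors over at most $2+\log_2S$ iterations. A union bound and the choice of $A$ finish the proof. ∎

***Proof of Theorem 1.*** Apply Lemma 1 with $\delta=1/(10n(S+1))$. With probability at least $0.8$, no index overflows and Lemma 2 holds. Then $\|g_t-\nabla f(x)\|_*\le\epsilon/4$ for every $x\in\Omega$ within distance $\eta$ of $x_t$.

If a step has length $\eta$, comparison with $x_t$ in Step 4 gives

$$P(x_{t+1})-P(x_t)\le-\epsilon\eta/2+\epsilon\eta/4=-\epsilon^2/(64L).$$

There are at most $S$ such steps, so the algorithm stops.

At the last step the ball constraint is inactive. By convexity, $x_{t+1}$ minimizes the objective of Step 4 over all of $\Omega$. The triangle inequality gives (3) at $x_{t+1}$, with $g_t$ in place of the gradient and $\epsilon/2$ in place of $\epsilon$. Hence $x_{t+1}$ is $\epsilon$-stationary.

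Minimality gives $k_t\le2Al_tR_{k_t}$, and therefore $R_{k_t}\le\mathcal R(2AS)$. Since $\sum_tl_t=O(\Lambda K)$,

$$\sum_tk_t=O\big(\Lambda^3K\,\mathcal R(2AS)\big).$$

Each request has $O(d\Lambda)$ bits, which gives $D$. The replies use

$$O\Big(\sum_t\big(Al_t\varpi\sqrt{k_t}+\Lambda k_t\big)\Big)=O(\Lambda^4d\sqrt nK)$$

bits, because $R_n\le\sqrt{nd}$. ∎

## 8 Proof of Lemma 3

**Large registers.** Take orthonormal vectors $o_1,\dots,o_N$ with $N\ge2d/5$. Comparison with Gaussians gives $\mathbf E\|\sum_j\varepsilon_jo_j\|\le\sqrt{\pi/2}$. Thus more than half of these signed sums have norm at most $3$.

By the Sauer–Shelah lemma, their sign patterns shatter a set of $m\ge N/2$ coordinates. Let $p(x)$ list $\langle o_j,x\rangle$ on that set, and let $\Omega_p$ be the convex hull of those sums. Then $p(\Omega_p)=[-1,1]^m$. Gaussian comparison also gives

$$\mathbf E\|[u,p(\cdot)]\|_*\le\sqrt{\pi/2}\,\varpi/m\le\lambda^2.$$

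**Part (a).** Apply (F3) in the dual space to obtain $\phi_1,\dots,\phi_{N_0}$, and put $\phi(x)=(\langle\phi_j,x\rangle)_j$. Hahn–Banach gives biorthogonal vectors $e_j$ of norm $O(1)$.

The orthogonal complement of all $\phi_j$ and $e_j$ has dimension at least $0.98d$. Build two large registers in mutually orthogonal subspaces of it. Use the first as $(p,\Omega_p)$. For $(q,\Omega_q)$, multiply the second map by $\lambda^5$ and divide its set by $\lambda^5$. With $\nu=r=k$ and $S_i=\{1,\dots,s\}$, conditions (L1)–(L4) hold.

**Part (b).** Choose $k$ vectors in the dual unit ball whose signed sum has expected norm at least $R_k/2$. If the norm splits, so does its dual. In that case the triangle inequality lets us choose all the vectors in one summand.

Apply (F4), and keep one hundredth of the resulting linearly independent vectors. We obtain $v_1,\dots,v_s$ with

$$\Big\|\sum_ja_jv_j\Big\|_*\ge\vartheta\|a\|_1,\qquad\vartheta\sqrt{sk}\ge R_k/\lambda^3,\qquad\lambda^4\le s\le\min\{k,d/100\}.\tag{7}$$

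We claim that there are $\phi_1,\dots,\phi_{N_0}$ with $\|\sum_jg_j\phi_j\|_*\le2|g|$ and

$$\Big\|\sum_ja_jv_j+\sum_jg_j\phi_j\Big\|_*\ge c\max\{\vartheta\|a\|_1,\|g\|_\infty\}.\tag{8}$$

If the norm splits, apply (F3) in the other summand.

Otherwise, use (F5) to embed $\ell_\gamma^N$ in the dual space, where $\gamma\in\{2,\infty\}$ and $\|\cdot\|_\gamma\le\|\cdot\|_*\le2\|\cdot\|_\gamma$. Since $\log d\ge C\log^2(nK)$, there is room for $N_0$ disjoint blocks of $B=100(s+N_0)$ coordinates. Let $\phi_j$ be an independent random sign vector on block $j$, normalized in $\ell_\gamma$. Write $\phi_g=\sum_jg_j\phi_j$, so that $\|\phi_g\|_\gamma=\|g\|_\gamma$.

Fix $g$ with $\|g\|_\gamma=1$. Two independent copies of $\phi_g$ are within $\ell_\gamma$-distance $1/2$ with probability at most $e^{-B/3}$. For $\gamma=\infty$, they must agree on a whole block. For $\gamma=2$, apply Hoeffding's inequality to their squared distance, which has mean $2$. Consequently, for every fixed $v$,

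$$\mathbf P(\|v+\phi_g\|_*\le1/4)\le e^{-B/6}.$$

Take a $1/32$-net of the unit sphere of $\ell_\gamma^{N_0}$, and a $1/16$-net of the radius-3 ball in $\operatorname{span}(v_j)$. There are at most $65^{N_0}97^s$ pairs of net points. A union bound, approximation and homogeneity give a realization with

$$\|v+\phi_g\|_*\ge\|g\|_\gamma/8\quad\text{for all }g\text{ and all }v\in\operatorname{span}(v_j).$$

The case $\|v\|_*>3\|g\|_\gamma$ is immediate from the triangle inequality. It follows that $\|v\|_*\le17\|v+\phi_g\|_*$, which proves (8).

By (8) and Hahn–Banach, there are vectors $e_j$ of norm $O(1)$ that are biorthogonal to the $\phi_j$ and annihilated by all the $v_j$. Likewise, each point of $\vartheta[-1,1]^s$ equals $(\langle v_j,x\rangle)_j$ for some $x$ of norm $O(1)$ with $\phi(x)=0$. Set

$$q(x)=\frac{\lambda^5}\vartheta(\langle v_j,x\rangle)_j,\qquad\Omega_q=\{x:\|x\|\le\lambda^{-4},\ \phi(x)=0,\ q(x)\in[-1,1]^s\}.$$

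Build $(p,\Omega_p)$ in the orthogonal complement of all $v_j,\phi_j,e_j$. Let the $S_i$ be singletons, each repeated $r=\lfloor k/s\rfloor$ times. This gives (L1)–(L3).

By (4), $R_s\le2R_k\sqrt{s/k}$. Hence (7) gives

$$\mathbf E\|[\bar y,q(\cdot)]\|_*\le\frac{\lambda^5R_s}{\vartheta s}\le\lambda^9,\qquad\|[b,q(\cdot)]\|_*\le\frac{\lambda^5}{\vartheta s}\le\frac{\lambda^9\sqrt r}{R_k}.$$

This is (L4). ∎

## 9 Proof of Lemma 4

We choose $C_0$ first, then $M$, and then take $\lambda$ large. In this section, constants in $O(\cdot)$ do not depend on $M$.

**A good event.** Let $w_t=r^{-1/2}\sum_ib_{t,i}$. With probability at least $0.99$, every stage has the following properties.

1. Any two pointers in the voters' lists, counting the true pointer once, have normalized inner product at most $1/2$. The same holds for the decoder's words, and for the checkers' tags, counting the true tag once.
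2. The true pointer, word and votes are tame.
3. We have $\frac1s\|w_t\|_1=O(1)$ and $\frac1s\sum_j(\frac12-w_{t,j}\bar y_{t,j})_+\le\frac1{200}$.

For property 1, a pair of independent sign vectors of length $j$ fails with probability at most $e^{-j/8}$. Since $m,s,\ell\ge\lambda^3$, a union bound suffices. Property 2 follows from the Rademacher tail bound $2e^{-c\lambda^2}$.

For property 3, condition on $y_{t,j}=y$ and put $X=w_{t,j}\bar y_{t,j}$. It has mean $\mu=\sqrt r\tanh(\delta|y|)\le C_0|y|$ and standard deviation $\varsigma=1/\cosh(\delta y)\le1$. Always $\mathbf E(\frac12-X)_+\le3/2$. If $C_0|y|\ge1$, then $\mu\ge\tanh1\ge3/4$, and

$$\mathbf E(\tfrac12-X)_+\le\frac{\varsigma^2}{4(\mu-1/2)}\le\frac\varsigma\mu\le\frac1{C_0|y|}.$$

Thus the unconditional mean is at most $1/400$ for large $C_0$. The variables $X$ are independent across $j$ and subgaussian uniformly in $r$. Concentration gives property 3 with failure probability $O(e^{-cs})$ per stage.

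Work on this event. Call an entry *active* if the argument of its $\psi$ exceeds $0.8$. For distinct tame pointers and $x\in\Omega$, property 1 and (L2) give

$$[u,p]+[u',p]\le1+[u,u']+2/\lambda<1.6.$$

The term $2/\lambda$ accounts for $\Omega_q$. So at most one pointer per stage is active. Similarly, at most one word and one checker tag per stage are active.

A false pointer belongs to only one voter. By property 3, the coefficient of $\psi([u,p])$ in $\Phi_t$ is therefore $O(M)$ for every pointer $u$. In particular, $|\Phi_t|=O(M^2)$.

**Part (a).** We first show that

$$\sum_tG_t\le1,\qquad\sum_t|DG_t[\dot a]|=O(|\dot a|),\qquad\sum_t|D^2G_t[\dot a,\dot a]|=O(|\dot a|^2).\tag{9}$$

Let $\Psi=\bigotimes_t(\cos\chi_t,\sin\chi_t)$. The vectors $\Psi$, $\partial_t\Psi$ and $\partial_t\partial_{t'}\Psi$ for $t<t'$ are orthonormal, and $\partial_t^2\Psi=-\Psi$. Hence its first two derivatives are bounded independently of $T$. This remains true after substituting $\chi_t=\chi(a_t)$. The $G_t$ are the squared lengths of mutually orthogonal projections of $\Psi$, so Cauchy–Schwarz gives (9).

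By tameness, a voter's share of $\Phi_t$ and its first two derivatives are $O(M\lambda^{16}\Gamma/k)$ on $\Omega$. For the decoder the bound is $O(M^2\lambda^{20})$. The second sum in (6) has a block-diagonal Hessian of Euclidean size $O(M^3)$ in the variables $\phi$, and so does each checker's share.

Now (9), the bound $|\phi(x)|\le2\|x\|$ and polarization give the stated smoothness.

At $0$, only the terms $-M^2[u_1,p]$ and $M^3\sum_ta_t$ contribute to the gradients. This gives the gradient bound. Finally, $F(0)=0$ and $F\ge-O(M^3T)$ on $\Omega$.

**Part (b).** Let $x$ be $\lambda^{-4}$-stationary, and decompose it according to the definition of $\Omega$. A *move* replaces its $\Omega_p$ component, its $\Omega_q$ component, one $z_t$, or one $a_t$. Every move has length $O(\ell)$. By (3), its *slope* $\langle\nabla F(x),x'-x\rangle$ is at least $-M^{-4}$.

*Every stage is low or high.* We have $\partial F/\partial a_t=M^3(a_t-V_t)+O(M^2)$. The move $a_t\to(V_t)_+$ has slope at most $-M^3(a_t-(V_t)_+)^2+O(M^2)$. Therefore

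$$|a_t-(V_t)_+|\le0.01.$$

Suppose $V_t\in[0.2,0.8]$. Then the true tag is active, and $V_t=2\psi([\tau_t,z_t])-1$. Consequently $\psi'([\tau_t,z_t])\ge c$, $[\tau_t,z_t]<0.9$ and $a_t\ge0.19$. The move $z_t\to\tau_t$ has slope at most $-cM^3+O(1)$, a contradiction.

So each stage is either *low*, with $V_t<0.2$ and $a_t<0.21$, or *high*, with $V_t>0.8$ and $a_t>0.79$. All the $G_t$ are locally constant at $x$.

*No stage is low.* Otherwise let $t$ be the first low stage. Then $G_t=1$ and all other $G_{t'}$ vanish.

Replace the $\Omega_p$ component by one that $p$ maps to $u_t$. The slope is at most $-M^2(1-[u_t,p]-1/\lambda)+O(M)$. Hence $[u_t,p]>0.9$, and the voters' terms locally equal $-M[w_t,q]$.

Next replace the $\Omega_q$ component by one that $q$ maps to $\bar y_t$. This changes $[u_t,p]$ by at most $2/\lambda$, so the slope is $-M[w_t,\bar y_t-q]+O(1)$. By property 3,

$$\frac1{100}\ge[w_t,\bar y_t-q]\ge\frac12\big(1-[\bar y_t,q]\big)-\frac1{100}.$$

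Thus $[\bar y_t,q]\ge0.96$, and the last sum in $\Phi_t$ contributes $-[\tau_t,z_t]$.

Finally move $z_t\to\tau_t$. Since the stage is low, $[\tau_t,z_t]<0.9$, so $\Phi_t$ contributes at most $-0.1$ to the slope. The checkers contribute at most zero unless a false tag is active.

If a false tag is active, then $V_t\le0$. The move $a_t\to0$ then gives $M^3a_t^2\le M^{-4}$, so the checkers contribute only $O(M^3a_t)=O(M^{-1/2})$. In either case the slope is below $-M^{-4}$, a contradiction.

All stages are therefore high, which implies $[\tau_t,z_t]>0.8$. ∎

## 10 Proofs of the Information Bounds

***Proof of Lemma 5.*** Fix $t$ and drop it from the notation. Write $\theta=(\omega,y,\tau)$, where $\omega$ contains everything except $y_t$ and $\tau_t$. These three variables are independent. Put $\mathcal C(\pi)=\sum_i|\xi_i(\pi)|^2$. It depends only on $(\pi,\omega,y)$ and is at most $4rs$.

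**Step 1: removing the true entries.** Let $\mathbf P_0$ be the law in which the true stage-$t$ entries of the decoder and the checkers are replaced by fresh uniform entries. Given $\omega$, call a node *typical* if $\mathbf P_0(\pi\mid\omega)\ge2^{-U}e^{-\lambda}$. Ancestors of typical nodes are typical. The final leaf is atypical with $\mathbf P_0$-probability at most $e^{-\lambda}$.

For a typical node, conditional independence gives

$$\mathbf P(\pi\mid\omega,y,\tau)=\mathbf P_0(\pi\mid\omega,y)\,\rho_1(\bar y,\tau)\rho_2(\tau)\rho_3(\tau).$$

Here $\rho_g$ is the density, relative to uniform, of a uniformly chosen entry of party $g$'s list under $\mathbf P_0(\cdot\mid\omega,A_g(\pi))$. Party 1 is the decoder, and parties 2 and 3 are the checkers.

Suppose this list has length $N$. Its entries are independent under $\mathbf P_0$. By superadditivity and convexity, the relative entropy of $\rho_g$ is at most

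$$\frac1N\log\frac1{\mathbf P_0(A_g(\pi)\mid\omega)}\le\frac{U+\lambda}N.$$

Pinsker's inequality bounds the uniform mean of $(1-\rho_g)_+$ by $e^\lambda/\sqrt N$.

For typical $\pi$, define

$$B(\pi)=\{y:\mathbf E_\tau(1-\rho_1(\bar y,\tau))_+>0.01\}.$$

For atypical $\pi$, put $B(\pi)=\emptyset$. Each $B(\pi)$ is a union of orthants of Gaussian measure at most $e^{-s/50}$. At the root it is empty.

For typical $\pi$ and $y\notin B(\pi)$, we have $\mathbf E_\tau\prod_g\min\{\rho_g,1\}\ge0.98$. Hence

$$\mathbf P(\pi\mid\omega,y)\ge0.98\,\mathbf P_0(\pi\mid\omega,y).\tag{10}$$

A fixed output succeeds for at most an $e^{-0.32\ell}$ fraction of the tags. At such a leaf we therefore also have

$$\mathbf P(\pi,\text{failure}\mid\omega,y)\ge0.97\,\mathbf P_0(\pi\mid\omega,y).$$

Failure has probability at most $0.35$, so

$$\mathbf P_0(y\in B(\Pi))\ge0.63.\tag{11}$$

**Step 2: a soft stopping rule.** For an internal node, let $B^+(\pi)$ be the union of $B$ over its children. Introduce an observer who knows $(\omega,y)$ and halts the run at $\pi$ with probability

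$$\eta_\pi(y)=\cosh^{-2}\big(\operatorname{dist}(y,B^+(\pi))\big).$$

The distance is Euclidean, and $\eta_\pi=0$ if the set is empty. Let $\Sigma$ be the last node reached.

The run never enters a node with $y\in B(\pi)$. By (11), the observer halts it with $\mathbf P_0$-probability at least $0.63$.

The observer contributes the same likelihood factor under both laws. Thus (10) gives the first inequality in

$$\mathbf E_0\mathcal C(\Sigma)\le\frac{\mathbf E\mathcal C(\Sigma)}{0.98}+4rse^{-\lambda}\le\frac{\mathbf E\mathcal C(\Pi)}{0.98}+4rse^{-\lambda}.\tag{12}$$

The second is Jensen's inequality, since $\xi_i(\Sigma)=\mathbf E[\xi_i(\Pi)\mid\theta,\Sigma]$.

**Step 3: the stopped run is informative.** The probability of halting at distance greater than $\lambda$ is at most $4Ue^{-2\lambda}\le4e^{-\lambda}$.

Fix a small constant $\gamma>0$. Except with probability $e^{-cs}$, at most $\gamma s$ coordinates satisfy $|y_j|\le\gamma$. A displacement of length $2\lambda$ changes the signs of at most $4\lambda^2/\gamma^2\le\gamma s$ other coordinates.

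So with $\mathbf P_0$-probability at least $0.6$, the word $\bar y$ lies within Hamming distance $2\gamma s$ of a sign pattern of $B^+(\Sigma)$. For small $\gamma$, this neighborhood has uniform measure at most $e^{-s/100}$. By (5),

$$I_0(y;\Sigma\mid\omega)\ge s/200.\tag{13}$$

**Step 4: this information must come from the votes.** Fix $\omega$ and let $g_\pi(y)=\mathbf P_0(\Sigma=\pi\mid\omega,y)$. Each $\sqrt{g_\pi}$ is bounded and Lipschitz. Apply the Gaussian logarithmic Sobolev inequality $\operatorname{Ent}(g)\le2\mathbf E|\nabla\sqrt g|^2$, sum over $\pi$, and average over $\omega$:

$$I_0(y;\Sigma\mid\omega)\le\tfrac12\mathbf E_0|\nabla\log g_\Sigma(y)|^2.$$

A vote coordinate equals $b$ with probability $e^{\delta y_jb}/(2\cosh\delta y_j)$. Therefore, almost everywhere,

$$\nabla\log g_\Sigma=\delta\sum_i\xi_i(\Sigma)+\zeta,$$

where $\zeta$ is the sum of the log-likelihood gradients of the observer's decisions.

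Given $(\omega,y)$, the voters are independent, both before and after conditioning on $\Sigma$. Hence $\mathbf E_0\langle\xi_i(\Sigma),\xi_{i'}(\Sigma)\rangle=0$ for $i\ne i'$.

The summands of $\zeta$ are martingale differences. Their conditional second moments are

$$\frac{|\nabla\eta_\pi|^2}{\eta_\pi(1-\eta_\pi)}\le4\eta_\pi,$$

or zero when $\eta_\pi\in\{0,1\}$. The expected sum of $\eta_\pi$ along the run is the probability of halting. Thus $\mathbf E_0|\zeta|^2\le4$, and

$$I_0(y;\Sigma\mid\omega)\le\delta^2\,\mathbf E_0\mathcal C(\Sigma)+4.$$

Combining this with (12), (13) and $\delta^2=C_0^2/r$ gives $\mathbf E\mathcal C(\Pi)\ge c_0rs=c_0\nu\kappa$. ∎

***Proof of Lemma 6.*** Given $\theta$, all coordinates of the true votes are independent. For any collection $\mathbf b$ of true votes, Pinsker's inequality and superadditivity give

$$\sum_{b_{t,i}\in\mathbf b}\mathbf E|\xi_{t,i}(\Pi)|^2\le2I(\mathbf b;\Pi\mid\theta).\tag{14}$$

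Since $H(\Pi)\le U$, the first claim follows.

For the second claim, fix voter $i$ and let $\mathbf b=(b_{t,i})_t$. Its data $X$ consist of its pointer lists and a sign vector $Y$ containing all its listed votes. Let $J_t$ be the position of its true stage-$t$ entry. Marginally, the pointer lists, $Y$ and $J_1,\dots,J_T$ are independent and uniform. Let $\mu$ be the uniform law of $Y$.

**Step 1: partitioning.** Fix the pointer lists and a leaf $\pi$. We partition the set of $Y$ with $X\in A_i(\pi)$, following [20].

While the remaining set $E$ is nonempty, choose an inclusion-maximal coordinate set $\mathcal I$ for which some value $v$ satisfies

$$\mu(Y_{\mathcal I}=v\mid E)\ge(e^\beta/2)^{|\mathcal I|}.$$

The empty set qualifies, and ties are broken by a fixed rule. Remove the part $A'=E\cap\{Y_{\mathcal I}=v\}$. By maximality, for every coordinate set $\mathcal J$ and every value $v'$,

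$$\mu(Y_{\mathcal J}=v'\mid A')\le(e^\beta/2)^{|\mathcal J\setminus\mathcal I|}.\tag{15}$$

The choice of $\mathcal I$ also gives $\mu(E)\le e^{-\beta|\mathcal I|}$. Hence the parts with $|\mathcal I|>e^{3\lambda}$ have total measure at most $e^{-U-\lambda}$.

From now on, $(A',\mathcal I)$ denotes the part containing the actual $Y$ at the actual leaf. A union bound over the at most $2^U$ leaves gives

$$\mathbf P(|\mathcal I|>e^{3\lambda})\le e^{-\lambda}.\tag{16}$$

**Step 2: bounding the information in the true votes.** Let $\mathcal J$ be the $T\kappa$ coordinates holding the true votes. Let $W$ count the stages whose true vote meets $\mathcal I$.

Given $\theta$, compare the law of $(\Pi,A')$ conditional on $\mathbf b$ with its law when $Y$ is resampled from $\mu$. The other parties' likelihood factors cancel, leaving the ratio

$$\frac{\mu(A'\mid Y_{\mathcal J}=\mathbf b)}{\mu(A')}=2^{T\kappa}\mu(Y_{\mathcal J}=\mathbf b\mid A').$$

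Mutual information is at most the mean log-likelihood ratio against any reference law that does not depend on $\mathbf b$. Thus (15) gives

$$I(\mathbf b;\Pi\mid\theta)\le I(\mathbf b;\Pi,A'\mid\theta)\le\kappa\,\mathbf EW+\beta T\kappa.\tag{17}$$

**Step 3: locating true entries requires downlink bits.** Let $\Pi_i$ be the record of all exchanges with this voter's workers. It determines $A_i(\Pi)$, so $(X,\Pi_i)$ determines $\mathcal I$.

Given $X$, the record is determined by the requests and their addressees. Requests are nonempty, so these have a prefix-free description of length $O(\lambda D_i)+1$. Therefore

$$\sum_tI(J_t;X,\Pi_i)\le I(J_1,\dots,J_T;\Pi_i\mid X)\le C\lambda\,\mathbf ED_i+1.$$

When $|\mathcal I|\le e^{3\lambda}$, the entries meeting $\mathcal I$ form at most an $e^{-m/30}$ fraction of each list. By (5) and (16),

$$\mathbf EW\le Te^{-\lambda}+\frac{C(\lambda\,\mathbf ED_i+T)}m.$$

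Substituting this into (17) and (14) proves the claim. ∎

## 11 Proofs of Theorems 2 and 3

Take a layout from Lemma 3 for

$$T=\lfloor K/(\lambda^{51}\Gamma)\rfloor,$$

and suppose $T\ge1$. The requirement $T(\ell+1)\le K/100$ holds.

Put $\varrho=\epsilon\lambda^{25}\Gamma/L$. Replace each worker's function $F_i$ by

$$f_i(x)=\epsilon\lambda^4\varrho\,F_i(x/\varrho),$$

and use the public domain $\varrho\Omega$.

On the event of Lemma 4, each $f_i$ is $L$-smooth. The initial gap is at most $\epsilon^2\lambda^{30}\Gamma T/L\le\Delta$. The initial gradients have dual norm at most $\epsilon\lambda^{25}\sqrt T\le\sqrt{L\Delta}$. So Assumptions 1 and 2 hold. Moreover, an $\epsilon$-stationary point rescales to a $\lambda^{-4}$-stationary point of $F$.

Run the protocol given by (H). By averaging, we can fix its coins so that, with probability at least $0.65$, its rescaled output lies in $\Omega$ and satisfies $[\tau_t,z_t]>0.8$ for all $t$. Sum Lemma 5 over the stages, and apply Lemma 6 with $\beta=c_0/6$. Since $\sum_iD_i\le D$ and $m\ge d/5$,

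$$U\ge cT\nu\kappa,\qquad D\ge cT\nu d/\lambda.\tag{18}$$

***Proof of Theorem 2.*** Use Lemma 3(a) with

$$k=\min\{\lfloor n/4\rfloor,\ \lfloor K/\lambda^{51}\rfloor^2\}.$$

Then $T\ge1$, and (18) gives

$$U\ge c\lambda^{-51}dK\sqrt k\ge c\lambda^{-102}dK\min\{\sqrt n,K\}.\qquad∎$$

***Proof of Theorem 3.*** Let $k_0$ attain the maximum defining $\mathcal R(\lambda^{-C}K)$, and put $k=\max\{1,\lfloor k_0/4\rfloor\}$. Subadditivity gives $R_k\ge R_{k_0}/7$. Hence $k/R_k\le7\lambda^{-C}K$.

Use Lemma 3(b) if $R_k\ge\lambda^5\sqrt k$, and Lemma 3(a) otherwise. In both cases $\Gamma\le\lambda^5k/R_k$, so $T\ge1$ for large $C$. By (18),

$$D\ge c\lambda^{-57}dKR_k\ge\lambda^{-C}dK\,\mathcal R(\lambda^{-C}K).\qquad∎$$
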